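# A Short Proof of the Online Subgradient Bound for Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratliff, Bagnell and Zinkevich (2007) showed that the online subgradient method for maximum margin structured classification has sublinear regret in its prediction loss. We prove their theorem with a two-line comparison of labels and a two-line recursion. The argument uses neither the strong convexity of the regularized risk nor a bound on the iterates, and it applies to every closed convex parameter set. When feature differences have norm at most 1, it gives both inequalities of the theorem with their published constants. When only the raw features have norm at most 1, a reweighting of the same recursion still gives the first inequality exactly. In that case the second is false as printed, and we prove it with the necessary factor of 2.

## 1 Introduction

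The subgradient method trains a structured predictor with one call to loss-augmented inference per example. Its main online guarantee, Theorem 5.2 of (Ratliff et al., 2007), compares the loss of the learner's predictions with the structured hinge risk of a fixed weight vector. That paper attributes the result to the tools of (Hazan et al., 2006) and leaves omitted proofs to a technical report, which we have not consulted.

The simplest earlier derivation known to us has four steps:

1. Bound the prediction loss by the regularized risk.
2. Apply the strong convexity inequality to that risk.
3. Telescope the squared distances to the comparator.
4. Bound the iterates by induction, to control the gradient of the regularizer.

A compact account of the last three steps, in stochastic form, is given in (Lacoste-Julien et al., 2012, Section 3.1 and Appendix A). The resulting logarithmic term is two or eight times the published one, depending on how the features are normalized. Analyses of composite objectives (Duchi et al., 2010; Orabona, 2019) avoid differentiating the regularizer by means of general lemmas on mirror descent or regularized leaders. They too bound the risk of the iterates, and Section 6.2 shows that this quantity can exceed the published bound.

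We remove steps 2 and 4 by changing step 1. The update first shrinks the weights and then takes an unregularized step. We observe that the prediction loss obeys a subgradient inequality at the *shrunken* weights, although the subgradient was computed before shrinking. The regularized risk then plays no part in the analysis.

The proof joins two existing ideas. The first inequality in our lemma is the ramp loss bound of (Chapelle et al., 2008). The shrunken weights follow the primal-stabilized descent of (Fang et al., 2020), anchored at the origin, and our recursion is the Euclidean case of their telescoping argument. Our contribution is the link between the two, Lemma 4.1, together with the reweighting in Section 5.

Several related devices are also known. Choosing the scale of the weights only in the analysis is familiar from the perceptron (Shalev-Shwartz, 2012). The unconstrained binary algorithm is rescaled into a perceptron in (Panagiotakopoulos & Tsampouka, 2013). The slack between prediction loss and surrogate risk is exploited for randomized predictors in (van der Hoeven, 2020; Sakaue et al., 2024). No result from these papers is assumed below.

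## 2 Online structured classification

On round $t$ the learner receives a label set $\mathcal Y_t$ and features $f_t:\mathcal Y_t\to\mathbb R^d$. It holds weights $w_t$ in a closed convex set $\mathcal W$ and predicts a label $y_t^*$ of highest score $w_t^\top f_t(y)$. It then sees the correct label $y_t$ and pays $\mathcal L_t(y_t^*)$, where $\mathcal L_t\ge 0$ and $\mathcal L_t(y_t)=0$. The structured hinge risk is

$$r_t(w)=\max_{y\in\mathcal Y_t}\big(w^\top f_t(y)+\mathcal L_t(y)\big)-w^\top f_t(y_t).$$

Maxima over labels are assumed to be attained, and ties may be broken in any way.

Fix a comparator $u\in\mathcal W$, written $w^*$ in the source. Put

$$\rho_t=\mathcal L_t(y_t^*)-r_t(u),\qquad R_T=\sum_{t=1}^T\rho_t,\qquad \Lambda=1+\ln T.$$

For features of norm at most 1 and regularization constant $\lambda>0$, the theorem of (Ratliff et al., 2007) asserts that the algorithm of the next section satisfies

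$$R_T\le \lambda T\|u\|^2+\frac{\Lambda}{\lambda}, \tag{A}$$

and, for $u\neq0$,

$$R_T\le\|u\|\sqrt{T\Lambda}\qquad\text{when }\lambda=\frac{\sqrt\Lambda}{\|u\|\sqrt T}. \tag{B}$$

These are inequalities (15) and (16) of that paper. Substituting the stated $\lambda$ into (A) gives twice the right side of (B), so the two claims need separate attention.

## 3 The subgradient update

Algorithm 1 takes projected subgradient steps on $r_t(w)+\frac\lambda2\|w\|^2$. The stepsize is $1/(\lambda t)$, the rate of (Hazan et al., 2006) to which the source refers. We write $\mathcal P_{\mathcal W}$ for Euclidean projection onto $\mathcal W$.

> **Algorithm 1** Online subgradient method
>
> Start from any $w_1\in\mathcal W$. For $t=1,\dots,T$:
>
> 1. Predict $y_t^*\in\arg\max_y w_t^\top f_t(y)$ and receive $y_t$.
> 2. Find $\hat y_t\in\arg\max_y\big(w_t^\top f_t(y)+\mathcal L_t(y)\big)$.
> 3. Set $g_t=f_t(\hat y_t)-f_t(y_t)$.
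> 4. Update $w_{t+1}=\mathcal P_{\mathcal W}\big[(1-\tfrac1t)w_t-\tfrac1{\lambda t}g_t\big]$.

Let $G$ be an upper bound on every $\|g_t\|$. Subtracting $f_t(y_t)$ from all the features of round $t$ changes neither the algorithm nor the risk. The unit norm hypothesis therefore has two readings:

- If it refers to features measured from the correct label, then $G=1$. Section 4 proves (A) and (B).
- If it refers to the raw features, then $G=2$. Section 5 proves (A), and Section 6.1 shows that (B) needs a factor of 2.

## 4 Theoretical results

### 4.1 Prediction loss in a single round

**Lemma 4.1: Shrinking the weights is free.** *For every $a\in[0,1]$,*

$$\rho_t\le g_t^\top(a w_t-u).$$

*Proof.* Write $s(y)=w_t^\top f_t(y)$. The choice of $\hat y_t$, followed by $s(y_t^*)\ge(1-a)s(\hat y_t)+a\,s(y_t)$, gives

$$\mathcal L_t(y_t^*)\le\mathcal L_t(\hat y_t)+s(\hat y_t)-s(y_t^*)\le\mathcal L_t(\hat y_t)+a\,g_t^\top w_t .$$

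Now subtract $r_t(u)\ge\mathcal L_t(\hat y_t)+g_t^\top u$. □

### 4.2 Regret over $T$ rounds

**Theorem 4.2: Sublinear regret.** *For all $T\ge1$, $\lambda>0$ and $u\in\mathcal W$,*

$$R_T\le\frac{\lambda T}{2}\|u\|^2+\frac{G^2\Lambda}{2\lambda}. \tag{1}$$

*In particular, (A) and (B) both hold when $G=1$.*

*Proof.* Let $v_t=(1-\frac1t)w_t$. Projection does not increase the distance to $u$, so

$$
\begin{aligned}
t\|w_{t+1}-u\|^2&\le t\|v_t-u\|^2-\frac2\lambda g_t^\top(v_t-u)+\frac{G^2}{\lambda^2t}\\
&\le (t-1)\|w_t-u\|^2+\|u\|^2-\frac2\lambda\rho_t+\frac{G^2}{\lambda^2t}.
\end{aligned}
$$

The second line uses Lemma 4.1 and the convexity of $\|\cdot-u\|^2$ between $w_t$ and $0$. Summing over $t$, with $\sum_{t\le T}1/t\le\Lambda$, gives

$$0\le T\|u\|^2-\frac2\lambda R_T+\frac{G^2\Lambda}{\lambda^2},$$

which is (1). For $G=1$ the right side of (1) is half that of (A), and at the stated $\lambda$ it equals that of (B). □

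The proof remains valid for any inexact projection that does not increase distances to points of $\mathcal W$. It also gives (A) whenever $G\le\sqrt2$. This includes raw features of norm at most 1 with nonnegative entries, such as normalized counts.

## 5 Robustness to the feature normalization

To reach (A) for $G=2$, we must halve the logarithmic term of (1), and we may double the other term. Lemma 4.1 permits any amount of shrinking, so the analysis can shrink more heavily in the early rounds. The algorithm is unchanged.

We use one elementary fact about exact projection. If $p$ is the projection of $x$ onto a closed convex set containing $q$, then $(x-p)^\top(q-p)\le0$. Hence, for any $u$,

$$\|x-u\|^2+\|q-u\|^2-\|p-u\|^2=\|x+q-p-u\|^2-2(x-p)^\top(q-p)\ge0. \tag{2}$$

**Theorem 5.1: Regret for raw features.** *For all $T\ge1$, $\lambda>0$ and $u\in\mathcal W$,*

$$R_T\le\lambda T\|u\|^2+\frac{G^2\Lambda}{4\lambda}.$$

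*In particular, if $\|f_t(y)\|\le1$ for all $t$ and $y$, then (A) holds, and the $\lambda$ of (B) gives $R_T\le2\|u\|\sqrt{T\Lambda}$.*

*Proof.* We repeat the recursion with weights $m_t=\max(t,k)$ for $t\ge1$, where $k>0$ is chosen below. Put

$$v_t=\frac{t-1}{m_t}w_t,\qquad p_t=\frac t{m_t}w_{t+1},\qquad m_0=0,\qquad p_0=0.$$

Then $v_t=\frac{m_{t-1}}{m_t}p_{t-1}$. Also, $p_t$ is the projection of $v_t-g_t/(\lambda m_t)$ onto $\frac t{m_t}\mathcal W$, a set containing $q=\frac t{m_t}u$. Applying (2), and then convexity and Lemma 4.1 as before, we get

$$m_t\|p_t-u\|^2\le m_{t-1}\|p_{t-1}-u\|^2+\Big(m_t-m_{t-1}+\frac{(m_t-t)^2}{m_t}\Big)\|u\|^2-\frac2\lambda\rho_t+\frac{G^2}{\lambda^2m_t}.$$

Summing over $t$ yields

$$R_T\le\frac{\lambda\|u\|^2}2\underbrace{\Big(m_T+\sum_{t=1}^T\frac{(m_t-t)^2}{m_t}\Big)}_{M}+\frac{G^2}{2\lambda}\underbrace{\sum_{t=1}^T\frac1{m_t}}_{H}. \tag{3}$$

It suffices to have $M\le2T$ and $H\le\Lambda/2$.

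For $T\ge3$ take $k=\sqrt{eT}\le T$. Both summands in (3) are nonincreasing in $t$, so each sum is at most the corresponding integral over $[0,T]$:

$$M\le T+\frac{k^2}3=\Big(1+\frac e3\Big)T\le2T,\qquad H\le1+\ln\frac Tk=\frac\Lambda2.$$

For $T=2$ take $k=5/2$, which gives $M=7/2$ and $H=4/5<\Lambda/2$. For $T=1$, Lemma 4.1 with $a=0$ gives directly $R_1\le G\|u\|\le\lambda\|u\|^2+G^2/(4\lambda)$. □

The same calculation gives more when $\mathcal W$ is a cone, such as $\mathbb R^d$ or the nonnegative orthant. We may then take $q=u$, which removes the sum from $M$. With $k=T$ the logarithm disappears:

$$R_T\le\frac{\lambda T}2\|u\|^2+\frac{G^2}{2\lambda}. \tag{4}$$

For $G=2$ and the $\lambda$ of (B), the right side is $\|u\|\sqrt{T\Lambda}\,(\frac12+\frac2\Lambda)$. On a cone, therefore, (B) holds even for raw features once $\Lambda\ge4$, that is, for $T\ge21$.

## 6 Examples

The proofs above do not depend on this section. We give three examples that explain the constants for raw features of norm at most 1.

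Each round has two labels, $y_t$ and $y'$, and is specified by a vector $g$ with $\|g\|\le2$. Set

$$f_t(y_t)=-g/2,\qquad f_t(y')=g/2,\qquad \mathcal L_t(y')=\ell>2\|u\|,$$

and break ties toward $y'$. Whenever $g^\top w_t\ge0$ we have $y_t^*=\hat y_t=y'$, and so

$$g_t=g,\qquad \rho_t=-g_t^\top u,\qquad r_t(w_t)-r_t(u)=g_t^\top(w_t-u).$$

When $\lambda=1$, the vectors $z_t=(t-1)w_t$ satisfy $z_{t+1}=\mathcal P_{t\mathcal W}[z_t-g_t]$.

### 6.1 The factor of 2 in (B)

We use the standard orthogonal sequence from perceptron lower bounds. Take $\mathcal W=\mathbb R^T$, $w_1=0$, $u=(1,\dots,1)$ and $g_t=-2e_t$, where $e_t$ is the $t$-th basis vector. The vector $w_t$ is supported on the first $t-1$ coordinates, so $g_t^\top w_t=0$. For every $\lambda$,

$$R_T=2T=2\|u\|\sqrt T.$$

This violates (B) for every $T\le20$, so the threshold found for cones is exact. At $T=1$ it shows that the factor 2 in Theorem 5.1 cannot be reduced. That case does not depend on tie-breaking, since $w_1=-1$ gives the same regret.

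### 6.2 The risk of the iterates does not satisfy (A)

Take $\mathcal W=\mathbb R$, $\lambda=1$ and $u=w_1=0$. Let $g_1=-1$, and let $g_t=2z_t$ for $t\ge2$. From round 2 on, $z_t$ alternates between $1$ and $-1$. Hence

$$\sum_{t=1}^T\big(r_t(w_t)-r_t(u)\big)=\sum_{t=2}^T\frac2{t-1}\ge2\ln T.$$

For $T\ge3$ this exceeds the right side of (A), which is $1+\ln T$. So no argument that begins by replacing the prediction loss with $r_t(w_t)$, or with its regularized version, can prove (A) for raw features.

### 6.3 The logarithm in (A) is sharp

Fix $c\in(0,1)$. Take $\lambda=1$, $\varepsilon=T^{-1/2}$, $\mathcal W=\{\varepsilon\}\times\mathbb R$ and $u=w_1=(\varepsilon,0)$. Start with $g_1=(0,-c)$, so that $z_2=(\varepsilon,c)$.

For $t\ge2$, given $z_t=((t-1)\varepsilon,\sigma c)$ with $\sigma=\pm1$, set

$$g_t=\Big(-\frac{2c^2}{(t-1)\varepsilon},\;2\sigma c\Big)\quad\text{if }\ t-1\ge\frac{c^2\sqrt T}{\sqrt{1-c^2}},$$

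and set $g_t=0$ otherwise. In both cases $\|g_t\|\le2$, $g_t^\top z_t=0$ and $z_{t+1}=(t\varepsilon,\pm c)$.

Each round of the first kind has $\rho_t=2c^2/(t-1)$, and all other rounds have $\rho_t=0$. Thus $R_T\ge c^2\ln T-O_c(1)$, while (A) gives $R_T\le2+\ln T$. Since $c$ can be arbitrarily close to 1, the coefficient of $\ln T$ in (A) cannot be lowered for general convex $\mathcal W$.
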